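\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sat}{\mathbb{S}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cor}{\mathscr{C}}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\Until}{\mathsf{U}}
\newcommand{\Ev}{\mathsf{F}}
\newcommand{\Alw}{\mathsf{G}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\title{Online Control Synthesis under Signal Temporal Logic Specifications:
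A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Yu, Gao, Jiang, Johansson and
Dimarogonas (arXiv:2103.09091) on the control of uncertain discrete-time
systems under a fragment of signal temporal logic (STL). The theorem asserts
that their online algorithm stays feasible and enforces the formula, provided
that the formula is robustly satisfiable and the initial state lies in the root
of its tube-based temporal logic tree (tTLT). Firstly, we show by two scalar
examples that this is false. Secondly, we give a short proof of the same two
conclusions for a different algorithm. The proof covers the whole fragment and
assumes only robust satisfiability. The algorithm uses exact invariant sets in
an enlarged state space. We claim no efficiency for it, and its offline
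construction may be transfinite when an eventuality has no deadline. Thirdly,
we prove by one induction that the tTLT underapproximates its formula under
periodic sampling, and we show that this can fail under nonperiodic sampling.
\end{abstract}

\noindent\textbf{Keywords:} signal temporal logic, uncertain systems, recursive
feasibility, temporal logic trees, controlled invariance

\section{Introduction}

\subsection{Motivation and Related Work}

Signal temporal logic (STL) \citep{maler} describes tasks that combine state
constraints with deadlines. Controllers for such tasks have been obtained from
mixed-integer programs \citep{raman,sadraddini}, barrier functions
\citep{lindemann} and reachable sets \citep{chen}. When inputs are chosen
online and disturbances are present, one must ensure that an input accepted now
does not make the task impossible later.

\citet{source} approach this question through the tube-based temporal logic
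tree (tTLT), a timed version of the trees of \citet{gao}. Their Theorem~4.1
says that the tree underapproximates the formula. Their main result,
Theorem~5.1, says that an online algorithm guided by the tree always has an
input available and produces a satisfying trajectory. Later work gives reasons
for caution. \citet{jiang} point out that the intersection at a conjunction
node may contain states from which the conjunction cannot be enforced, which is
known as the leaking corner problem. In continuous time, \citet{yutan} prove an
analogue of the underapproximation theorem, but their synthesis theorem assumes
online feasibility. We know of no earlier counterexample to Theorem~5.1 of
\citet{source}, whose hypotheses already exclude infeasible initial states.

Another line of work records the progress of the entire formula.
\citet{yudong} and \citet{han} compute feasible sets indexed by this progress,
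in order to monitor deterministic systems over finite horizons. In the same
setting, \citet{kordabad} write a formula as a disjunction of implicants, that
is, of sets of timed state constraints, and search through them. For unbounded
tasks, \citet{so} show that a greedy policy can postpone completion forever,
and they construct history-dependent policies that avoid this.

\subsection{Main Contributions and Organization}

Our aim is a simple proof of the guarantee stated in Theorem~5.1 of
\citet{source}. That theorem is false as printed, so we prove a corrected
version. The contributions are the following.
\begin{itemize}
\item[(i)] We give two counterexamples (Proposition~\ref{prop:false}). In the
first, the control set is empty at the initial time, and no controller can
enforce the tree. A correction that keeps the hypotheses therefore cannot work
by enforcing the tree.
\item[(ii)] We replace the algorithm and prove both original conclusions for
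the original systems and formulas, including nonperiodic sampling and unbounded
intervals (Theorem~\ref{thm:main}). The hypothesis on the root node is not
needed. If the sampling instants tend to infinity and all until and eventually
operators have bounded intervals, the control sets are the largest possible
(Proposition~\ref{prop:finite}). The price is a larger offline construction
(Remark~\ref{rem:cost}).
\item[(iii)] We prove the underapproximation theorem by a single induction
(Theorem~\ref{thm:tree}). Here periodic sampling is assumed, and
Remark~\ref{rem:sampling} shows that this assumption cannot be omitted.
\end{itemize}

The original argument passes through a real-time semantics, the tree, the
underapproximation theorem and seven subroutines. The proof of
Theorem~\ref{thm:main} uses none of these. It consists of
Lemma~\ref{lem:corridor}, which unfolds the STL semantics, and three short
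steps. Its ingredients are known. Our corridors are a version of the implicants
of \citet{kordabad} that allows infinite horizons. Adding the progress of the
formula to the state follows \citet{yudong} and \citet{han}. Largest robust
controlled invariant sets go back to \citet{bertsekas}. The use of ranked
layers and a diagonal argument adapts the determinacy proof of \citet{wolfe}
for games whose winning set is a countable union of closed sets. We prove in
full what we need from these ideas.

Section~2 states the problem. Section~3 recalls the tTLT and introduces
corridors, and Section~4 relates both to STL. Section~5 contains the
counterexamples and the corrected theorem. Section~6 applies the new algorithm
to the counterexamples, and Section~7 concludes.

\medskip\noindent\textbf{Notation.} We write $\N=\{0,1,\ldots\}$, and
$\overline{S}$ for the complement of $S\subseteq\R^n$. All statements about
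\citet{source} refer to the five-author arXiv version. We have not compared its
theorems with those of the journal version.

\section{Preliminaries and Problem Formulation}

\subsection{System dynamics}

The system is
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k,w_k),\qquad x_k\in\R^n,\quad u_k\in U,\quad w_k\in W,
\end{equation}
with sampling instants $0=t_0<t_1<\cdots$. The sets $U$ and $W$ are nonempty.
No regularity of $f$, $U$ or $W$ is used. Sampling is \emph{periodic} if
$t_k=kt_1$ for all $k$. A \emph{policy} $\bnu$ is a sequence of maps
$\nu_k:\R^n\to U$, applied as $u_k=\nu_k(x_k)$. A \emph{disturbance signal} is
any sequence in $W$.

\subsection{Signal temporal logic}

A predicate $\mu$ holds at $x$ if $g_\mu(x)\ge0$, for a given function $g_\mu$.
A \emph{literal} $\lambda$ is $\top$, $\mu$ or $\neg\mu$. The fragment of
\citet{source} is
\begin{equation}\label{eq:frag}
\phi::=\lambda\mid\phi_1\wedge\phi_2\mid\phi_1\vee\phi_2,\qquad
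\varphi::=\lambda\mid\varphi_1\wedge\varphi_2\mid\varphi_1\vee\varphi_2
\mid\phi\,\Until_I\varphi\mid\Alw_I\phi,
\end{equation}
where $I=[a,b]$ with $0\le a\le b\le\infty$, and $\Ev_I\varphi$ abbreviates
$\top\Until_I\varphi$. Let $\Sat_\phi$ be the set of states at which $\phi$
holds, and put $I(s)=\{j\in\N:t_j-t_s\in I\}$. For a signal
$\bx=x_0x_1\ldots$, the connectives have their usual meaning, and
\begin{align*}
(\bx,t_s)\vDash\lambda&\iff x_s\in\Sat_\lambda,\\
(\bx,t_s)\vDash\Alw_I\phi&\iff x_k\in\Sat_\phi\text{ for all }k\in I(s),\\
(\bx,t_s)\vDash\phi\,\Until_I\varphi&\iff\text{for some }j\in I(s),\
(\bx,t_j)\vDash\varphi\text{ and }x_s,\ldots,x_j\in\Sat_\phi.
\end{align*}
We write $\bx\vDash\varphi$ for $(\bx,t_0)\vDash\varphi$.

\begin{definition}\label{def:robust}
The formula $\varphi$ is \emph{robustly satisfiable} from $x_0$ if there is a
policy under which the trajectory from $x_0$ satisfies $\varphi$ for every
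disturbance signal.
\end{definition}

\subsection{Reachability operators}

These operators are needed only for the tTLT. Let $I=[a,b]$ and $t_k\le b$. The
set $\mathcal R^M(\Omega,S,I,k)$ consists of the states $x_k$ from which some
policy ensures, for every disturbance signal, that there is $j\ge k$ with
$t_j\in I$, $x_j\in\Omega$ and $x_k,\ldots,x_j\in S$. The set
$\mathcal R^m(\Omega,I,k)$ consists of the states $x_k$ from which, for every
policy, some disturbance signal gives $x_j\in\Omega$ for some $j\ge k$ with
$t_j\in I$. Looking only at the first state $x_k$, we obtain
\begin{equation}\label{eq:incl}
\mathcal R^M(\Omega,S,I,k)\subseteq S,\qquad\text{and}\qquad
\overline{\mathcal R^m(\overline S,I,k)}\subseteq S\ \text{ if }t_k\in I.
\end{equation}

\subsection{Problem formulation}

\begin{problem}\label{prob}
From the system \eqref{eq:sys} and a formula $\varphi$ in \eqref{eq:frag},
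construct a rule that assigns a control set $\UU_k\subseteq U$ to the observed
states $x_0,\ldots,x_k$. Whenever $\varphi$ is robustly satisfiable from $x_0$,
the following must hold for all choices $u_k\in\UU_k$ and all disturbance
signals:
\begin{itemize}
\item[(i)] $\UU_k\ne\emptyset$ for every $k\in\N$;
\item[(ii)] $\bx\vDash\varphi$.
\end{itemize}
\end{problem}

Theorem~5.1 of \citet{source} asserts (i) and (ii) for their Algorithm~5, under
the additional hypothesis that $x_0$ lies in the root of the tTLT at time
$t_0$.

\section{Tube-based Temporal Logic Trees and Corridors}

\subsection{The tree and its construction}

We recall the construction of \citet{source}. A reader interested only in
Theorem~\ref{thm:main} may skip this subsection. The tree $\T_\varphi$
alternates between operator nodes and tube nodes, which are maps
$t_k\mapsto\X(t_k)\subseteq\R^n$. Its root is a tube node $\X_\varphi$. A tube
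node that is not a leaf is joined through one operator node to its subtrees.
\begin{itemize}
\item The tree $\T_\lambda$ is a single node, the constant tube $\Sat_\lambda$.
\item The root of $\T_{\varphi_1\wedge\varphi_2}$ is
$\X_{\varphi_1}\cap\X_{\varphi_2}$, joined through $\wedge$ to $\T_{\varphi_1}$
and $\T_{\varphi_2}$. For $\vee$, the union is taken.
\item The root of $\T_{\Alw_I\phi}$ is
$\overline{\mathcal R^m(\overline{\Sat_\phi},I,k)}$, joined through $\Alw_I$ to
$\T_\phi$.
\item The root of $\T_{\lambda\Until_I\varphi}$ is
$\mathcal R^M(\X_\varphi(t_0),\Sat_\lambda,I,k)$, joined through $\Until_I$ to
$\T_\varphi$.
\item For $\circ\in\{\wedge,\vee\}$, the tree of
$(\phi_1\circ\phi_2)\Until_I\varphi$ is that of
$(\phi_1\Until_I\varphi)\circ(\phi_2\Until_I\varphi)$.
\end{itemize}
The last rule is the recursive form of their replacement of every leaf of
$\T_{\phi_1\circ\phi_2}$ by a reachable tube. The next definition collects
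their Definitions~4.3--4.6 and Algorithms~2--4.

\begin{definition}\label{def:treesat}
A \emph{time coding} assigns an index in $\N$ to each tube node, with index $0$
at the root. Fix a coding and a signal $\bx$. A path
$\X_0\Theta_1\X_1\cdots\Theta_N\X_N$ from the root to a leaf, with indices
$\kappa_0,\ldots,\kappa_N$, is \emph{satisfied} if
\begin{itemize}
\item[(a)] $\kappa_i=\kappa_{i-1}$ when $\Theta_i$ is Boolean,
$\kappa_i\in I(\kappa_{i-1})$ when $\Theta_i=\Until_I$, and
$\kappa_i=\max I(\kappa_{i-1})$ when $\Theta_i=\Alw_I$;
\item[(b)] $x_k\in\X_i(t_{k-\kappa_i})$ for $i<N$ and
$\kappa_i\le k\le\kappa_{i+1}$, and $x_{\kappa_N}\in\X_N(t_0)$.
\end{itemize}
Mark the leaves of the satisfied paths. Going upwards, mark the parent of a
$\wedge$ node if both children are marked, and the parent of any other operator
node if some child is marked. Then $\bx\vDash\T_\varphi$ means that the root is
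marked for some coding. Robust satisfiability of $\T_\varphi$ is defined as in
Definition~\ref{def:robust}.
\end{definition}

\subsection{Corridors}

A \emph{corridor} is a sequence $C=(C_k)_{k\in\N}$ of subsets of $\R^n$. A
signal \emph{follows} $C$ if $x_k\in C_k$ for all $k$. For $J\subseteq\N$, let
$[S]_J$ be the corridor that equals $S$ at the indices in $J$ and $\R^n$
elsewhere. For families $A,B$ of corridors, let $A\sqcap B$ consist of the
termwise intersections of a member of $A$ with a member of $B$.

\begin{definition}\label{def:corridor}
The corridors of a formula in \eqref{eq:frag} at index $s$ are given by
\begin{align*}
\Cor(\lambda,s)&=\{[\Sat_\lambda]_{\{s\}}\},\\
\Cor(\Alw_I\phi,s)&=\{[\Sat_\phi]_{I(s)}\},\\
\Cor(\varphi_1\vee\varphi_2,s)&=\Cor(\varphi_1,s)\cup\Cor(\varphi_2,s),\\
\Cor(\varphi_1\wedge\varphi_2,s)&=\Cor(\varphi_1,s)\sqcap\Cor(\varphi_2,s),\\
\Cor(\phi\,\Until_I\varphi,s)&=\bigcup_{j\in I(s)}
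\Bigl(\{[\Sat_\phi]_{\{s,\ldots,j\}}\}\sqcap\Cor(\varphi,j)\Bigr).
\end{align*}
\end{definition}

\section{Semantic Connections with STL}

Corridors describe a formula exactly.

\begin{lemma}\label{lem:corridor}
For $\varphi$ in \eqref{eq:frag}, one has $(\bx,t_s)\vDash\varphi$ if and only
if $\bx$ follows some member of $\Cor(\varphi,s)$. This family is countable. It
is finite if $t_k\to\infty$ and every $\Until$ and $\Ev$ in $\varphi$ has a
bounded interval.
\end{lemma}

\begin{proof}
A signal follows a member of $A\sqcap B$ exactly when it follows a member of
$A$ and a member of $B$. Each line of Definition~\ref{def:corridor} therefore
restates the corresponding semantic clause, and the equivalence follows by
induction. The construction uses only finite products and countable unions.
Under the last hypothesis, all these unions are finite.
\end{proof}

The tree gives a sufficient condition. The following is Theorem~4.1 of
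\citet{source}, with the assumption on sampling made explicit.

\begin{theorem}\label{thm:tree}
Let sampling be periodic and let $\varphi$ be in \eqref{eq:frag}. Then
$\bx\vDash\T_\varphi$ implies $\bx\vDash\varphi$. Hence, if $\T_\varphi$ is
robustly satisfiable from $x_0$, so is $\varphi$.
\end{theorem}

\begin{proof}
Fix a coding that marks the root. We show by induction on the length of $\psi$
that, if the root of a subtree $\T_\psi$ is marked and has index $s$, then
$(\bx,t_s)\vDash\psi$. Every marked node lies on a satisfied path, so (a) and
(b) apply to it.

For a literal, use the last condition in (b). For a conjunction or a
disjunction, apply the induction hypothesis to the marked subtrees, whose roots
also have index $s$. For $\psi=(\phi_1\circ\phi_2)\Until_I\psi'$, the same step
gives $(\phi_1\Until_I\psi')\circ(\phi_2\Until_I\psi')$ at $t_s$. This implies
$\psi$; when $\circ$ is $\wedge$, take the earlier of the two witnessing times.

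In the two remaining cases there is one subtree. Its root is marked and has an
index $j\in I(s)$, and (b) gives $x_k\in\X_\psi(t_{k-s})$ for $s\le k\le j$. If
$\psi=\lambda\Until_I\psi'$, then $x_s,\ldots,x_j\in\Sat_\lambda$ by
\eqref{eq:incl}, and $(\bx,t_j)\vDash\psi'$ by induction. If $\psi=\Alw_I\phi$,
then every $k\in I(s)$ has $s\le k\le j$ and $t_{k-s}=t_k-t_s\in I$, so
$x_k\in\Sat_\phi$ by \eqref{eq:incl}.
\end{proof}

For an unbounded $\Alw_I$, the maximum in (a) does not exist, so no path through
that operator is satisfied. If one instead requires the tube condition in (b)
for all $k\ge s$, the last sentence of the proof still applies, with
$j=\infty$.

\begin{remark}\label{rem:sampling}
Periodicity cannot be omitted. Take the instants $0,1,3,4,5,\ldots$, the system
$x_{k+1}=x_k+1$ with $x_0=0$, and $\varphi=\Ev_{[1,1]}\Alw_{[2,3]}(x\ge3)$. The
only trajectory is $x_k=k$, and it violates $\varphi$ because $x_2<3$. The tube
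above $\Ev$ is $[k,\infty)$ for $k\le1$, and the tube above $\Alw$ is
$[k+1,\infty)$ for $k\le2$. So the trajectory satisfies $\T_\varphi$, with the
coding $0,1,3$.
\end{remark}

\section{Online Control Synthesis}

\subsection{Counterexamples to the original theorem}

Both examples use
\[
x_{k+1}=x_k+u_k+w_k,\qquad t_k=k,\qquad U=[-1,1],\qquad x_0=0,
\]
and a Boolean combination of formulas $\Ev_{I}\mu_i$, whose root tubes we call
$\X_i$. Only the first iteration of Algorithm~5 of \citet{source} is needed. It
runs as in their Example~5.1. Their Algorithms~6 and~7 retain the nodes $\X_i$
with $x_0\in\X_i(t_0)$ and discard the nodes above them. Their Algorithms~8
and~9 assign the set
\begin{equation}\label{eq:old}
\{u\in U:x_0+u+w\in\X_i(t_1)\text{ for all }w\in W\}
\end{equation}
to each retained node, and $\emptyset$ to all other nodes. Their Algorithms~3
and~10 combine these sets, with $\cap$ for $\wedge$ and $\cup$ for $\vee$. Any
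element of the result may be applied.

\begin{example}\label{ex:empty}
Let $W=[-1,1]$ and
\[
\varphi=(\Ev_{[1,1]}\mu_1\vee\Ev_{[1,1]}\mu_2)\wedge\Ev_{[1,1]}\mu_3,\qquad
\Sat_{\mu_1}=[-1,0],\quad\Sat_{\mu_2}=[0,2],\quad\Sat_{\mu_3}=[-1,1].
\]
The formula says that $x_1\in[-1,1]$, so $u_0=0$ satisfies it robustly. We have
$\X_i(t_1)=\Sat_{\mu_i}$. The possible successors of a state under a given
input fill an interval of length $2$, and hence
\[
\X_1(t_0)=\emptyset,\qquad\X_2(t_0)=[0,2],\qquad\X_3(t_0)=[-1,1].
\]
The root at $t_0$ is $[0,1]$, which contains $x_0$. By \eqref{eq:old}, however,
the first control set is
\[
(\emptyset\cup\{1\})\cap\{0\}=\emptyset.
\]
Moreover, the path through $\X_1$ is never satisfied. Thus
$\bx\vDash\T_\varphi$ requires $x_1\in[0,1]$, which no input can guarantee.
\end{example}

The theorem also fails without disturbances and without disjunctions.

\begin{example}\label{ex:late}
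Let $W=\{0\}$ and $\varphi=\Ev_{[0,3]}(x\ge1)\wedge\Ev_{[0,3]}(x\le-1)$. The
trajectory $0,1,0,-1,\ldots$ satisfies $\varphi$. For $k\le3$, the tubes are
$\X_1(t_k)=[k-2,\infty)$ and $\X_2(t_k)=(-\infty,2-k]$. The root at $t_0$ is
$[-2,2]$, which contains $x_0$. By \eqref{eq:old}, the first control set is all
of $U$. The minimum-norm rule suggested by \citet{source} selects $u_0=0$. Then
$x_0=x_1=0$ and $|x_3-x_2|\le1$, so no continuation visits both targets by time
$3$.
\end{example}

These examples establish the following.

\begin{proposition}\label{prop:false}
Under the hypotheses of Theorem~5.1 of \citet{source}, their Algorithm~5 can
return an empty control set at $t_0$. It can also accept an input after which
the formula cannot be satisfied.
\end{proposition}

\subsection{Definitions and notation}

Fix $\varphi$ in \eqref{eq:frag} and put $\Cor=\Cor(\varphi,0)$. The new
controller remembers which corridors the trajectory has followed so far. A
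\emph{position} is a triple $q=(k,x,A)$ with $k\in\N$, $x\in\R^n$ and
$A\subseteq\Cor$. The members of $A$ are called \emph{alive} at $q$. Positions
start at $q_0=(0,x_0,\{C\in\Cor:x_0\in C_0\})$ and evolve by
\[
\hat f(q,u,w)=\bigl(k+1,\ x',\ \{C\in A:x'\in C_{k+1}\}\bigr),
\qquad x'=f(x,u,w).
\]
Along a trajectory, the positions $q_k=(k,x_k,A_k)$ have
$A_0\supseteq A_1\supseteq\cdots$, and Lemma~\ref{lem:corridor} reads
\begin{equation}\label{eq:alive}
\bx\vDash\varphi\iff\text{some corridor is alive at every }q_k.
\end{equation}
For a set $Z$ of positions, let
\[
\UU(q,Z)=\{u\in U:\hat f(q,u,w)\in Z\text{ for all }w\in W\}.
\]

If $\Cor$ is finite, it suffices to keep $A_k$ nonempty. If $\Cor$ is infinite,
it does not: the formula $\Ev_{[0,\infty]}\mu$ always has corridors alive, even
when $\mu$ never holds. We therefore protect finitely many corridors at a time.

\begin{definition}\label{def:inv}
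Let $B\subseteq\Cor$ be finite and let $Y$ be a set of positions. A set $Z$ of
positions, disjoint from $Y$, is \emph{$(B,Y)$-invariant} if every
$q=(k,x,A)\in Z$ satisfies
\[
A\cap B\ne\emptyset\qquad\text{and}\qquad\UU(q,Y\cup Z)\ne\emptyset.
\]
Any union of such sets is $(B,Y)$-invariant, so there is a largest one,
$\Inv(B,Y)$.
\end{definition}

From $\Inv(B,Y)$, the controller can keep a member of $B$ alive forever, or
until $Y$ is reached.

We now define \emph{layers} $Z_0,Z_1,\ldots$, indexed by ordinals. At stage
$\alpha$, put $Y_\alpha=\bigcup_{\beta<\alpha}Z_\beta$. If possible, choose a
finite $B_\alpha\subseteq\Cor$ for which
\[
Z_\alpha:=\Inv(B_\alpha,Y_\alpha)
\]
is nonempty; otherwise stop. When $\Cor$ is finite we always choose
$B_\alpha=\Cor$, as we may because $\Inv(B,Y)$ increases with $B$. The layers
are disjoint nonempty subsets of the set of positions, so the construction
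stops at some ordinal. Let $V$ be the union of the layers. The stopping rule
says that
\begin{equation}\label{eq:stop}
\Inv(B,V)=\emptyset\quad\text{for every finite }B\subseteq\Cor.
\end{equation}
The construction uses only the system and the formula. It does not require a
satisfying policy to be known.

\subsection{The online algorithm}

Algorithm~\ref{alg} accepts the inputs that are certain to lead to the current
layer or to an earlier one.

\begin{algorithm}[ht]
\caption{Online synthesis over corridors}\label{alg}
\begin{algorithmic}[1]
\Require the layers $Z_\alpha$ and the initial position $q_0$
\State if $q_0\notin V$, stop and report failure
\For{$k=0,1,2,\ldots$}
\State let $\alpha_k$ be the index of the layer that contains $q_k$
\State $\UU_k\gets\UU(q_k,\,Y_{\alpha_k}\cup Z_{\alpha_k})$
\State apply any $u_k\in\UU_k$ and observe $x_{k+1}$
\State $A_{k+1}\gets\{C\in A_k:x_{k+1}\in C_{k+1}\}$ and
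$q_{k+1}\gets(k+1,x_{k+1},A_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\varphi$ be a formula in \eqref{eq:frag} that is robustly satisfiable from
$x_0$ for the system \eqref{eq:sys}. Then $q_0\in V$. Moreover, for every
disturbance signal and all choices of inputs in Algorithm~\ref{alg},
\begin{itemize}
\item[(i)] $\UU_k\ne\emptyset$ for every $k\in\N$;
\item[(ii)] $\bx\vDash\varphi$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: $q_0\in V$.} Let $\bnu$ be a policy that satisfies $\varphi$
robustly from $x_0$. Call $q'$ a \emph{descendant} of $q$ if some finite,
possibly empty, disturbance sequence leads from $q$ to $q'$ under $\bnu$. We
claim that, for every position $q\notin V$ and every $C\in\Cor$, there is a
descendant of $q$ outside $V$ at which $C$ is not alive.

Suppose not, and let $Z$ be the set of descendants of $q$ outside $V$. At each
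$(k,x,A)\in Z$, the corridor $C$ is alive, and the input $\nu_k(x)$ leads into
$V\cup Z$ for every disturbance. So $Z$ is $(\{C\},V)$-invariant. Since
$q\in Z$, this contradicts \eqref{eq:stop}, and the claim follows.

Now suppose that $q_0\notin V$. Enumerate the countable family $\Cor$. Starting
at $q_0$, apply the claim to each corridor in turn, each time from the position
just obtained. Concatenate the disturbance sequences, and extend the result
arbitrarily if it is finite. Under $\bnu$ and this disturbance signal, no
corridor stays alive. By \eqref{eq:alive}, this contradicts the choice of
$\bnu$.

\emph{Step 2: feasibility.} If $q_k\in Z_{\alpha_k}$, then $\UU_k\ne\emptyset$
by Definition~\ref{def:inv}. Every $u_k\in\UU_k$ gives $q_{k+1}\in V$ and
$\alpha_{k+1}\le\alpha_k$. Together with Step~1, this proves (i) by induction.

\emph{Step 3: satisfaction.} The nonincreasing sequence of ordinals $\alpha_k$
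is eventually equal to some $\alpha$. From then on, the sets $A_k\cap B_\alpha$
are finite, nonempty and nested. They therefore share a corridor, which is
alive at every $q_k$. Now \eqref{eq:alive} gives (ii).
\end{proof}

No ordinals are needed when $\Cor$ is finite. By Lemma~\ref{lem:corridor}, this
is the case if $t_k\to\infty$ and all $\Until$ and $\Ev$ operators have bounded
intervals. The $\Alw$ operators may still be unbounded.

\begin{proposition}\label{prop:finite}
Suppose that $\Cor$ is finite. Then there is at most one layer,
$V=\Inv(\Cor,\emptyset)$, and $\UU_k=\UU(q_k,V)$. Every causal controller that
enforces $\varphi$ from $x_0$ against all disturbance signals, with or without
memory, applies only inputs $u_k\in\UU(q_k,V)$.
\end{proposition}

\begin{proof}
Put $Z=\Inv(\Cor,\emptyset)$. For any $B$, the set $Z\cup\Inv(B,Z)$ is
$(\Cor,\emptyset)$-invariant, so it equals $Z$. As $\Inv(B,Z)$ is disjoint from
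$Z$, it is empty. This proves the first statement.

Consider the positions that can occur under a controller that enforces
$\varphi$. Each has a corridor alive, by \eqref{eq:alive}, and any input that
the controller applies there leads only to such positions. These positions thus
form a $(\Cor,\emptyset)$-invariant set, which is contained in $V$. Hence each
applied input belongs to $\UU(q_k,V)$.
\end{proof}

\begin{remark}\label{rem:backward}
If $t_k\to\infty$ and all intervals are bounded, there is an index $N$ after
which no corridor constrains the state. By maximality of $V$, a position
$q=(k,x,A)$ then lies in $V$ exactly when $A\ne\emptyset$ and either $k\ge N$
or $\UU(q,V)\ne\emptyset$. The last condition involves only positions with
index $k+1$. So $V$ is obtained by $N$ steps of backward reachability.
\end{remark}

\begin{remark}\label{rem:cost}
Like the original statement, Theorem~\ref{thm:main} concerns exact sets, and it
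does not assert that they are computable. For infinite $\Cor$, the construction
of the layers may be transfinite. For finite $\Cor$, the number of corridors
can be exponential in the length of the formula, and positions record sets of
corridors.

Some cost is unavoidable. Take a directed graph on $\{1,\ldots,N\}$ and
$t_k=k$. Let $f(x,u,w)=u$ if $(x,u)$ is an edge, and $f(x,u,w)=x$ otherwise,
with $U=\{1,\ldots,N\}$. A trajectory satisfies
$\bigwedge_{v=1}^N\Ev_{[0,N-1]}(x=v)$ exactly when its first $N$ states form a
Hamiltonian path. If such a path starts at $x_0$, both hypotheses of the
original theorem hold, so any algorithm with guarantees (i) and (ii) finds one.
The directed Hamiltonian path problem is NP-complete \citep{garey}. Unless
$\mathrm{P}=\mathrm{NP}$, no such algorithm can therefore perform its offline
part and its first $N-1$ steps in polynomial time on these instances.
\end{remark}

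\section{Case Studies}

We return to the two counterexamples, to which Remark~\ref{rem:backward}
applies.

In Example~\ref{ex:empty} there are two corridors. One requires
$x_1\in[-1,0]$, and the other requires $x_1\in[0,1]$. Algorithm~\ref{alg} gives
\[
\UU_0=\{u\in U:u+[-1,1]\subseteq[-1,0]\cup[0,1]\}=\{0\}.
\]
Neither corridor can be enforced alone, and the disturbance decides which of
them survives. The tree loses this input because it quantifies over the
disturbance separately in each branch.

In Example~\ref{ex:late} the corridors require $x_i\ge1$ and $x_j\le-1$, for
$0\le i,j\le3$. If $|u_0|<1$, then neither $x_0$ nor $x_1$ lies in a target,
and $x_2,x_3$ cannot visit both. The inputs $u_0=\pm1$ extend to the satisfying
trajectories $\pm(0,1,0,-1,\ldots)$. Hence $\UU_0=\{-1,1\}$. The tree accepts
all of $[-1,1]$ because it checks each target separately.

\section{Conclusion}

The synthesis theorem of \citet{source} fails for their algorithm, whose
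control set can be too small or too large. Its two conclusions hold for the
whole fragment, under robust satisfiability alone, for a controller that
records the corridors still alive and never moves to a later layer. Under
periodic sampling, the tTLT remains a valid underapproximation of the formula.
It would be useful to identify classes of systems and formulas for which the
layers have small representations.

\end{document}
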